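# Goodness-of-Fit Tests for Differentially Private Frequency Tables: Total Variation Bounds and Sharp Privacy Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang and Xu (2022) derived the null limit of a de-biased chi-square statistic for a private one-way table, assuming a fixed number $K$ of cells and a privacy budget with $\epsilon\sqrt n\to\infty$. This paper de-biases the entire distribution of the table. A randomized post-processing of the geometric mechanism produces non-negative counts whose total variation distance from a multinomial sample of reduced size obeys an explicit exponential bound. The bound holds for all $n$, $K$, cell probabilities and $\epsilon\le1$, and it covers every statistic at once. For a fixed null with positive cell probabilities, Pearson's test becomes asymptotically valid as soon as $\epsilon n\to\infty$, and it loses no local power under the earlier condition. We then study the limits of all pure differentially private releases, uniformly over cell probabilities of at least $b$, where $b\le1/(2K)$, $nb\to\infty$ and $\epsilon\le1$. A private table can imitate a sample of size $(1-o(1))n$ if and only if $\epsilon^2nb/\log K\to\infty$. If $K\to\infty$ and $\epsilon^2nb\ll\log K\ll\epsilon nb$, the largest size that can be imitated is $(1+o(1))\epsilon^2n^2b/(2\log K)$. At the full size $n$, with $K\to\infty$, we find the exact asymptotic minimax error. Post-processing the geometric mechanism attains all three limits.

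**Keywords** *effective sample size; geometric mechanism; Le Cam deficiency; optimality; table merging*

## 1 Introduction

Agencies that publish frequency tables increasingly protect them with differential privacy (DP; Dwork et al., 2006). The users of these tables, however, mostly rely on procedures designed for multinomial counts. It is therefore important to know how much privacy can be imposed before such procedures fail, and whether the table can be repaired when they do.

Several authors have adjusted the chi-square test for privacy noise. Wang et al. (2015) and Gaboardi et al. (2016) use modified limit laws and Monte Carlo calibration, the latter giving exact level for a simple null. Kifer and Rogers (2017) construct statistics with chi-square limits under Gaussian noise. Li, Wang and Xu (2022) study the optimal mechanism of Ghosh et al. (2012), which is a remapped geometric mechanism. Their Theorem 1 gives the null limit of a statistic corrected for the bias and variance of the noise. It assumes that $K$ and the null are fixed and that $\epsilon\sqrt n\to\infty$, and it provides no error bound. In another line of work, Cai et al. (2017) and Acharya et al. (2018) bound the sample complexity of private testing when the curator knows the null and releases only a decision.

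A published table must serve hypotheses that the curator has not seen, which suggests making it resemble a real sample. Awan and Cai (2025) pursue this aim asymptotically in parametric models of fixed dimension. Raskhodnikova et al. (2021) study the private generation of one observation. Cheu and Nayak (2024) generate $m$ independent observations from any distribution on $K$ points, with joint error $\delta$, from $O(m^2K/(\delta\epsilon))$ records under pure DP. They ask what is possible when the outputs need only be jointly close to a sample. Zare Moayedi et al. (2026) obtain near-optimal rates for Gaussian data.

We strengthen Theorem 1 of Li, Wang and Xu in two steps. First, we replace the limit theorem for one statistic by a finite-sample total variation bound for a post-processed table. It holds under nulls and alternatives and allows $K$ to grow. For a fixed null it relaxes the rate requirement from $\epsilon\sqrt n\to\infty$ to $\epsilon n\to\infty$. Second, we prove converses for all pure DP mechanisms, two of them with exact constants. These also address the question of Cheu and Nayak for cell probabilities bounded below. For example, suppose that all cell probabilities are at least $1/(2K)$, that $\epsilon\le1$, and that $K$ and $n/K$ tend to infinity. The results then read as follows.

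| Sample size to be imitated with vanishing error | Result |
|---|---|
| $n$ | possible if and only if $n\epsilon^2\gg K^{3/2}$ |
| $(1-o(1))n$ | possible if and only if $n\epsilon^2\gg K\log K$ |
| as large as possible, when $n\epsilon^2\ll K\log K\ll n\epsilon$ | $(1+o(1))\,n^2\epsilon^2/(4K\log K)$ |

Our first procedure combines two existing ideas. One is the unbiased correction for geometric noise of Hillebrand et al. (2026), whose threshold case is due to Ghazi et al. (2022). The other is sampling from the positive part of a signed kernel, which Lou et al. (2024) use to convert Laplace noise into Gaussian noise. The contributions here are the application to binomial thinning, its error exponent, the full-size procedure and the converses.

Section 2 recalls the privacy framework, and Section 3 describes the two procedures. Section 4 treats goodness-of-fit testing and merging. Section 5 states the optimality results, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

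## 2 Review of DP for Frequency Tables

The observed table is $X\sim\mathrm{Mult}(n,P)$, where $P=(P_1,\dots,P_K)$, $K\ge2$, and $n$ is public. We write $|x|=\sum_kx_k$, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. Throughout, $0<\epsilon\le1$.

**Definition 2.1** ($\epsilon$-Differential Privacy). A mechanism $\mathcal M$ is $\epsilon$-DP if
$$\Pr(\mathcal M(x)\in S)\le e^{\epsilon\|x-x'\|_1}\Pr(\mathcal M(x')\in S)$$
for all events $S$ and all tables $x,x'$ with total $n$.

As in Li, Wang and Xu (2022), a unit change in one cell costs $\epsilon$. Equivalently, replacing one record costs $2\epsilon$. The mechanism need not treat the cells separately.

**Geometric Mechanism.** Put $\alpha=e^{-\epsilon}$. This $\epsilon$-DP mechanism releases $Z=X+\xi$, where the $\xi_k$ are independent and $\Pr(\xi_k=j)=\alpha^{|j|}(1-\alpha)/(1+\alpha)$ for $j\in\mathbb Z$. The noise variance is
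$$\sigma^2=\sigma^2(\epsilon)=\frac1{\cosh\epsilon-1}\in[\epsilon^{-2},2\epsilon^{-2}].$$

**Optimal Mechanism (Opt).** The mechanism analyzed by Li, Wang and Xu truncates $Z_k$ to a value $r\in[0,n]$. It then reports the median of the distribution proportional to $\alpha^{|i-r|}$ on $i\in\{0,\dots,n\}$.

For $b>0$ we use the notation
$$\mathcal P_b=\{P:\min_kP_k\ge b\},\qquad \lambda=nb,\qquad L=\epsilon^2nb .$$

## 3 Post-Processing Mechanisms

Both procedures below use only $Z$ and public quantities, so both are $\epsilon$-DP.

Fix $q\in(0,1)$. Keeping each original record independently with probability $q$ would give a table $Y^\circ$ with
$$|Y^\circ|\sim\mathrm{Bin}(n,q),\qquad Y^\circ\text{ given }|Y^\circ|\ \sim\ \mathrm{Mult}(|Y^\circ|,P).\tag{1}$$
The first procedure imitates this operation without seeing $X$. Let $B_z$ be the mass function of $\mathrm{Bin}(z,q)$, and for $z\ge1$ put
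$$S_z=B_z-\frac{\sigma^2}{2}(B_{z+1}-2B_z+B_{z-1}).$$
This is the correction of Hillebrand et al. (2026) applied to $z\mapsto B_z$. Its entries sum to one, but some are negative.

> **Algorithm 1: De-biased Thinning.**
> *Input:* $Z$, $\epsilon$, $q$. *Output:* a table $Y$.
> Independently for $k=1,\dots,K$, set $Y_k=0$ if $Z_k\le0$. Otherwise draw $Y_k=y$ with probability proportional to $\max\{S_{Z_k}(y),0\}$.

The second procedure keeps the total equal to $n$.

> **Algorithm 2: Restoring the Total.**
> *Input:* $Z$, $\epsilon$, $n$. *Output:* a table $Y$ with $|Y|=n$.
> 1. Subtract from each $Z_k$ an independent Poisson variable with mean $\beta=\sigma K^{-1/2}\log K$. Call the result $Z'$.
> 2. Put $s=n-|Z'|$, and add $s$ records to independent, uniformly chosen cells.
> 3. If $s<0$ or a negative entry remains, return a fixed table with total $n$.

**Remark 1.** A user who holds only the Opt table can run either algorithm on it. The total weights on the two sides of $r$ differ by at most $\alpha^{\min(r,n-r)}/(e^\epsilon-1)$, while $r$ has weight one. Hence Opt reports $Z_k$ itself whenever $\min(Z_k,n-Z_k)\ge\epsilon^{-1}\log(1/\epsilon)$. Suppose that $P\in\mathcal P_b$ and $\epsilon\lambda\ge4\log(1/\epsilon)$. An exception then requires $\min(X_k,n-X_k)<\lambda/2$ or $|\xi_k|>\lambda/4$. By Chernoff's bound, using Opt in place of $Z$ adds at most $4Ke^{-\epsilon\lambda/8}$ to the errors below.

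## 4 Goodness-of-Fit Test

We begin with a bound that requires no relation among $n$, $K$ and $\epsilon$.

**Theorem 1.** *For all $n$, $K$, $P$, $0<\epsilon\le1$ and $0<q<1$, the output $Y$ of Algorithm 1 and the table $Y^\circ$ in (1) satisfy*
$$\mathrm{TV}(Y,Y^\circ)\le\Delta(P):=14\sum_{k=1}^K\exp\left\{-\frac{(1-q)\,\epsilon^2nP_k}{2(q+8\epsilon)}\right\}.$$

For a tolerance $\delta\in(0,1)$, put $\ell=\log(14K/\delta)$. If $\epsilon\lambda>16\ell$, the choice
$$q=\frac{L-16\epsilon\ell}{L+2\ell}\tag{2}$$
gives $\Delta(P)\le\delta$ on $\mathcal P_b$. Any test may then be applied to $Y$ as if it were a sample of size $|Y|$. Throughout $\mathcal P_b$, its rejection probability is within $\delta$ of that on a real subsample. This includes exact tests and tests of composite hypotheses.

To test $H_0:P=p$, where all $p_k>0$, we take $b=\min_kp_k/2$ and use the ordinary Pearson statistic
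$$T=\sum_{k=1}^K\frac{(Y_k-|Y|p_k)^2}{|Y|p_k},$$
with $T=0$ if $|Y|=0$.

**Corollary 1.** *Let $K$, $p$ and $\epsilon$ depend on $n$, with $\epsilon\lambda/\log K\to\infty$. Use (2) with $\delta\to0$ so slowly that $\ell=o(\epsilon\lambda)$.*

*(a) Under $H_0$, $\sup_t|\Pr(T\le t)-\Pr(\chi^2_{K-1}\le t)|\to0$.*

*(b) If $K$, $p$ and $h$ are fixed and $P=p+h/\sqrt{qn}$, then $T$ converges in distribution to the noncentral $\chi^2_{K-1}$ law with noncentrality $\sum_kh_k^2/p_k$.*

*(c) If $L/\log K\to\infty$, then $\delta$ can be chosen so that $q\to1$.*

**Remark 2.** Under the assumptions of Li, Wang and Xu, their variance correction vanishes and their limit law is $\chi^2_{K-1}$. In that setting Corollary 1 gives the same null limit, together with the local power of the non-private test. Part (a) continues to hold for every $\epsilon\gg1/n$. The statistic $T$ is randomized and differs from theirs.

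### 4.1 Merging Tables and Cells

Merging requires no further null distributions. Suppose that $C$ independent tables share the same $P$, and that table $j$ is processed with its own $n_j$, $\epsilon_j$ and $q_j$. Total variation is subadditive over independent components and cannot increase under a map. Their sum is therefore within $\sum_{j\le C}\Delta_j(P)$ of a table that is multinomial given its total. The same bound holds after any fixed grouping of the cells.

## 5 Optimality

For $m\le n$, define
$$R(m)=\inf_{\mathcal M}\ \sup_{P\in\mathcal P_b}\mathrm{TV}\{\mathcal M(X),\mathrm{Mult}(m,P)\},$$
where the infimum is over all $\epsilon$-DP mechanisms that output a table with total $m$. Because post-processing preserves privacy, $R(m)$ is the smallest Le Cam deficiency of a private release relative to a sample of size $m$. In this section $K$, $b$, $\epsilon$ and $m$ may depend on $n$, subject to
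$$0<\epsilon\le1,\qquad b\le\frac1{2K},\qquad \lambda=nb\to\infty.\tag{3}$$

### 5.1 Effective Sample Size

**Theorem 2.** *Assume (3).*

*(a) There is a sequence with $m/n\to1$ and $R(m)\to0$ if and only if $L/\log K\to\infty$. If $K\to\infty$ and $L=O(\log K)$, then $R(m)\to1$ whenever $m/n\to1$.*

*(b) Suppose that $K\to\infty$ and $\epsilon\lambda/\log K\to\infty$, and fix $\eta\in(0,1)$. Then*
$$R(m)\to0\quad\text{if}\quad\frac mn\le\frac{(1-\eta)L}{L+2\log K},\qquad\qquad R(m)\to1\quad\text{if}\quad\frac mn\ge\frac{(1+\eta)L}{2\log K}.$$

*The positive statements are attained by Algorithm 1 followed by subsampling.*

**Remark 3.** For fixed $K$ and $b$, part (a) shows that $\epsilon\sqrt n\to\infty$ is exactly the condition for losing a negligible fraction of the sample. Under the assumptions of part (b), the largest attainable $m$ is determined within a factor $2+o(1)$. If also $L=o(\log K)$, the bounds agree and give $m\sim\epsilon^2n^2b/(2\log K)$. In particular, the factor 2 in the exponent of Theorem 1 cannot be reduced.

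### 5.2 Keeping the Full Sample Size

**Theorem 3.** *Assume (3), let $K\to\infty$, and put $\tau=\sigma^2\sqrt K/(nb)$. Then*
$$R(n)=2\Phi\!\left(\frac{\tau}{\sqrt8}\right)-1+o(1),$$
*and Algorithm 2 attains this value up to $o(1)$. In particular, $R(n)\to0$ if and only if $L/\sqrt K\to\infty$.*

**Remark 4.** The optimality theorem of Ghosh et al. (2012) concerns a single count, and its universal form fails for histograms (Brenner and Nissim, 2010). Theorem 3 shows that, for the present criterion, dependence among the cell perturbations gives no asymptotic improvement. This holds for fixed $\epsilon$ as well as for $\epsilon\to0$.

## 6 Conclusion

After post-processing, a table released with geometric noise can be analyzed as an ordinary multinomial sample, with an explicit error bound. Under (3), we have identified when a private release can retain almost all of the sample size and, for growing $K$, when it can retain all of it.

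The optimality results concern releases that must serve every analysis, and a test designed for one known null may need fewer records. We have not studied approximate DP or numerical performance in small samples. The exact limit of the attainable fraction $m/n$ when $L/\log K$ tends to a positive constant remains open.

## Supplementary Material

Write $\pi(x;\theta)$ for the Poisson mass function with mean $\theta$, taken to be zero for $x<0$. The letters $c$ and $C$ denote positive constants, and other auxiliary symbols are local to each proof. We pass to subsequences freely.

### S.1 Proof of Theorem 1

Put
$$\bar q=1-q,\qquad\gamma=\frac{\sigma^2}2\le\epsilon^{-2},\qquad\kappa=\frac{\bar q\epsilon^2}{2(q+7\epsilon)}\le\frac\epsilon{14},\qquad z_0=\left\lceil\frac1{2\kappa}\right\rceil .$$
Let $\nu(z)$ be the total negative mass of $S_z$, and let $Q_z$ be the law sampled in Algorithm 1. Since $S_z$ sums to one, $\|Q_z-S_z\|_1\le2\nu(z)$.

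*Step 1: the negative mass.* Fix $z\ge z_0$. For $0\le y\le z+1$ let $r=(z-y)/(z\bar q)$. Then
$$B_{z-1}(y)=rB_z(y),\qquad B_z(y)\ge rB_{z+1}(y),$$
$$-S_z(y)/\gamma=B_{z+1}(y)+(r-2\cosh\epsilon)B_z(y).$$
With $\psi(r)=(r-e^\epsilon)(r-e^{-\epsilon})$, the last expression is at most $\psi(r)B_{z+1}(y)$ if $r\le1$, and at most $\psi(r)B_z(y)/r$ if $r>1$.

Let $t_0=1-e^{-\epsilon}$ and $u=(|r-1|-t_0)_+/\epsilon$. If $\psi(r)>0$, then $r$ is within $\epsilon u$ of the nearer root, and the roots are at most $3\epsilon$ apart. Thus $\gamma\psi(r)_+\le u(u+3)$.

Set $s=\epsilon/(q+\epsilon)$. We have $sz\bar q\epsilon\ge2\kappa z\ge1$ and $|r-1|=|y-qz|/(z\bar q)$. Since $u(u+3)\le3e^u$ and the left side vanishes at $u=0$,
$$u(u+3)\le3\exp\{s|y-qz|-sz\bar qt_0\}.$$
A centered Bernoulli($q$) variable has moment generating function at most $\exp\{q\bar q(e^s-1-s)\}$ at $\pm s$. Summing separately over $y<qz$ and $y\ge qz$ gives
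$$\nu(z)\le3(1+e)\exp\big[z\bar q\{q(e^s-1-s)-st_0\}\big].$$
Now
$$q(e^s-1-s)\le\frac{qs^2}{2(1-s)}=\frac{s\epsilon}2,\qquad t_0-\frac\epsilon2\ge\frac\epsilon2\Big(1-\frac\epsilon2\Big)^2\ge\frac{\epsilon}{2(1+3\epsilon)},$$
and $(q+\epsilon)(1+3\epsilon)\le q+7\epsilon$. Hence $\nu(z)\le12e^{-\kappa z}$.

*Step 2: one cell.* Fix a true count $x\ge z_0$ and let $w_z=\Pr(x+\xi_1=z)$. Direct calculation gives
$$w_z-\gamma(w_{z+1}-2w_z+w_{z-1})=1\{z=x\}.$$
Summation by parts therefore yields
$$\sum_{z\ge z_0}w_zS_z=B_x-\frac{\alpha^{x-z_0}}{2\sinh\epsilon}\,(B_{z_0-1}-\alpha B_{z_0}).$$
By Cauchy–Schwarz,
$$\|B_{z_0-1}-B_{z_0}\|_1=E_{B_{z_0}}|r-1|\le\{q/(z_0\bar q)\}^{1/2}\le\epsilon.$$
So the boundary term has norm at most $\alpha^{x-z_0}$. Also $\sum_{z<z_0}w_z\le\alpha^{x-z_0}$. It follows that
$$\mathrm{TV}\Big(\sum_zw_zQ_z,\,B_x\Big)\le12e^{-\kappa x}Ee^{-\kappa\xi_1}+\alpha^{x-z_0}\le14e^{-\kappa x}.$$
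Here we used
$$Ee^{-\kappa\xi_1}=\frac{\cosh\epsilon-1}{\cosh\epsilon-\cosh\kappa}\le\frac{196}{195},\qquad \alpha^{x-z_0}\le e^{-\kappa(x-z_0)}\le e^{4/7}e^{-\kappa x}.$$
For $x<z_0$ the bound $14e^{-\kappa x}$ exceeds one, so it holds trivially.

*Step 3: the table.* Given $X$, the cells of $Y$ are independent, as are those of $Y^\circ$. Therefore
$$\mathrm{TV}(Y,Y^\circ)\le14\sum_kEe^{-\kappa X_k}\le14\sum_k\exp\{-nP_k(1-e^{-\kappa})\}.$$
Finally, $1-e^{-\kappa}\ge\kappa/(1+\kappa)\ge\bar q\epsilon^2/\{2(q+8\epsilon)\}$. ∎

### S.2 Proof of Corollary 1

The following central limit theorem is of a classical type (Morris, 1975). We prove the version that we need.

**Lemma 1.** *Let $X\sim\mathrm{Mult}(n,P)$, $\lambda_k=nP_k$ and $U_k=(X_k-\lambda_k)/\sqrt{\lambda_k}$. Suppose that $K\to\infty$, $\min_k\lambda_k\to\infty$, $0\le w_k\le CK^{-1/2}$ and $\sum_kw_k^2\to v$. Then $\sum_kw_k(U_k^2-1)\to N(0,2v)$ in distribution.*

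*Proof.* With a Poisson($n$) number $N$ of records, the terms are independent and Lyapunov's theorem applies. Couple the two samples and condition on $N$, noting that $d=|N-n|=O_P(\sqrt n)$. Let $X'$ count the first $\min(N,n)$ records and $D$ the next $d$. Up to sign, the two statistics differ by
$$\sum_kw_kD_k^2/\lambda_k+2\sum_kw_kD_k(X'_k-\lambda_k)/\lambda_k .$$
The first sum has mean at most $CK^{-1/2}(Kd+d^2)/n=o_P(1)$, because $K/n\to0$. Given $D$, the second sum has absolute mean at most $CK^{-1/2}d^2/n$ and variance at most $\sum_kw_k^2D_k^2/\lambda_k$. Both are $o_P(1)$. ∎

Under the assumptions of the corollary, $q\sim L/(L+2\ell)$. Hence
$$q\lambda\ge c\min\{\lambda,(\epsilon\lambda)^2/\ell\}\to\infty.$$
By Theorem 1 we may replace $Y$ by $Y^\circ$. We then condition on $|Y^\circ|=qn(1+o_P(1))$, so that all expected cell counts diverge. Along subsequences with constant $K$, the multivariate Lindeberg theorem gives (a) and (b). When $K\to\infty$, Lemma 1 with $w_k=K^{-1/2}$ gives (a). For (c), take $\ell=o(L)$. ∎

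### S.3 Proof of Theorem 2

**Attainability.** Run Algorithm 1 with (2), and keep $m$ of the output records at random. Return a fixed table if there are too few. The error is at most $\delta+\Pr(\mathrm{Bin}(n,q)<m)$. For (a), take $\delta\to0$ with $\ell=o(L)$, and $m=\lfloor qn-n^{2/3}\rfloor$. For (b), take $\delta=1/\log K$, so that $q\sim L/(L+2\log K)$ and $qn\to\infty$.

**The converse for bounded $K$.** Suppose that $L=O(1)$ and $m/n\to1$, and that some mechanisms have vanishing error. Let $P_1=b$, with the other cells equal. Obtain $P'\in\mathcal P_b$ by moving mass $t\sqrt\lambda/n$ from cell 2 to cell 1.

The two samples can be coupled to differ in at most $4t\sqrt\lambda$ records with probability at least $3/4$. Applying privacy to the event $\{Y_1\ge mP_1'\}$ and using the central limit theorem gives
$$\tfrac12\le\tfrac14+e^{8t\sqrt L}\{1-\Phi(t)\}+o(1).$$
This is false for a large fixed $t$. From now on $K\to\infty$.

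**Reduction to Poisson counts.** Fix a mechanism $\mathcal M$. Put $q=m/n$, $J=\lfloor K/\log K\rfloor$ and $I=[\lambda,(1+\gamma)\lambda]$, where $\gamma\in(0,1]$ is a constant. For $\theta\in I^J$, give cell $k\le J$ probability $\theta_k/n$, and spread the remaining mass equally. The first $J$ cells have total mass at most $J/K$, so this distribution lies in $\mathcal P_b$.

Turn any vector $x$ of $J$ counts into a table with total $n$ as follows. If $|x|\le n$, add records uniformly to the other cells. Otherwise keep $n$ records at random. Let $g_y(x)$ be the probability that $\mathcal M$, applied to this table, outputs $y$ in the first $J$ cells. Adding, deleting or moving one record of $x$ replaces at most one record of the table, under a suitable coupling. Each operation therefore changes $g_y$ by a factor of at most $e^{2\epsilon}$.

Define
$$F_y(\theta)=\sum_xg_y(x)\prod_{k\le J}\pi(x_k;\theta_k),\qquad G_y(\theta)=\prod_{k\le J}\pi(y_k;q\theta_k).$$
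Let $\mathbb F$ and $\mathbb G$ be the corresponding laws of $(\theta,y)$, with $\theta$ uniform on $I^J$.

We use the bound $\mathrm{TV}\{\mathrm{Bin}(N,s),\mathrm{Poisson}(Ns)\}\le s$ (Barbour and Hall, 1984). Applied to the total of the first $J$ cells, for $N=n$ and $N=m$, it shows that the worst-case error of $\mathcal M$ is at least $\mathrm{TV}(\mathbb F,\mathbb G)-2/\log K$. It thus suffices to prove that $\mathrm{TV}(\mathbb F,\mathbb G)\to1$.

Call a count $y_k$ *central* if $y_k/q$ lies in the middle third of $I$.

**The converse in (b).** Here $(1+\eta)L/(2\log K)\le q\le1$. Together with $\epsilon\lambda\gg\log K$, this gives $\epsilon\to0$ and $q\lambda\gg\log K$.

The derivative $(\partial_i-\partial_j)F_y$ is the Poisson expectation of $g_y(x+e_i)-g_y(x+e_j)$, where $e_i$ is a unit vector. Hence
$$|(\partial_i-\partial_j)F_y|\le e^{2\epsilon}(e^{2\epsilon}-1)F_y=(2+o(1))\epsilon F_y.\tag{4}$$

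Put
$$w=\sqrt{\lambda/q},\qquad t=\sqrt{2(1-\gamma)\log K},\qquad z_k=(\theta_k-y_k/q)/w,$$
with $\gamma<1$. For central $y_k$, the range $|z_k|\le t+1$ lies within $I$, since $tw=o(\lambda)$. On this range
$$\frac{\partial}{\partial z_k}\log\pi(y_k;q\theta_k)=-z_k\frac\lambda{\theta_k},\qquad\frac1{1+\gamma}\le\frac\lambda{\theta_k}\le1.\tag{5}$$

Let $N_1^\pm$ count the central cells with $\pm z_k\in[t-1,t)$, and let $N_2^\pm$ count those with $\pm z_k\in[t,t+1)$. Under $\mathbb G$ these counts are binomial, with means $\mu_1^\pm$ and $\mu_2^\pm$. There are of order $q\lambda$ central values of $y_k$, and for each of them $\pi(y_k;y_k)$ is of order $(q\lambda)^{-1/2}$. So (5) gives
$$\mu_2^\pm\ge cJe^{-(t+1)^2/2}\to\infty,\qquad\mu_2^\pm\le e^{-(t-1)/(1+\gamma)}\mu_1^\pm .$$
Let $A$ be the event that all four counts are within a factor two of these means. Then $\mathbb G(A)\to1$.

Suppose that $i$ is counted by $N_1^+$ and $j$ by $N_1^-$. The translation $\theta\mapsto\theta+w(e_i-e_j)$ moves them into $N_2^+$ and $N_2^-$, and raises each of these counts by one. By (4), it reduces the density of $\mathbb F$ by a factor of at most $e^{(2+o(1))\epsilon w}$. Changing variables and summing over $(i,j)$ gives
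$$\tfrac14\mu_1^+\mu_1^-\,\mathbb F(A)\le e^{(2+o(1))\epsilon w}(2\mu_2^++1)(2\mu_2^-+1).$$
Consequently,
$$\mathbb F(A)\le36\exp\Big\{(2+o(1))\epsilon w-\frac{2(t-1)}{1+\gamma}\Big\}.$$
We have $\epsilon w=\sqrt{L/q}\le\sqrt{2\log K/(1+\eta)}$. Choosing $\gamma$ with $\sqrt{1-\gamma}/(1+\gamma)>(1+\eta)^{-1/2}$ gives $\mathbb F(A)\to0$, as required.

**The converse in (a).** Now $q\to1$ and $L=O(\log K)$, and we take $I=[\lambda,2\lambda]$. Increasing $\epsilon$ enlarges the class of mechanisms. Since $\lambda\to\infty$, we may therefore also assume that $L\to\infty$. We first show that a private posterior in one cell cannot be exponentially close to the target posterior.

**Lemma 2.** *Suppose that $q\to1$, $q\le1$ and $L\to\infty$. Let $y$ be central, and let $g$ be positive and bounded, with $|\log g(x+1)-\log g(x)|\le2\epsilon$. Let $f$ and $f_0$ be the probability densities on $I$ proportional to $\sum_xg(x)\pi(x;\theta)$ and $\pi(y;q\theta)$. Then $\|f-f_0\|_1\ge e^{-o(L)}$, uniformly in $g$ and $y$.*

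*Proof.* Otherwise $\|f-f_0\|_1\le e^{-c_0L}$ along a subsequence, for some $c_0>0$. Put $\theta_*=y/q$, and fix $a\in(0,1/12]$ with $8a^2\le c_0/4$.

On $|\theta-\theta_*|\le4a\epsilon\lambda$, the function $\log(f/f_0)$ is $8\epsilon$-Lipschitz, and $f_0\ge c\lambda^{-1/2}e^{-8a^2L}$. Let $d=\min\{1,|\log(f/f_0)|\}$, evaluated at a point $\theta_*e^t$ with $|t|\le a\epsilon$. Integrating over an adjacent interval of length $d/(16\epsilon)$ gives
$$e^{-c_0L}\ge cd^2L^{-1/2}e^{-8a^2L}.$$
Hence $d\le e^{-c_0L/3}$ for large $n$.

Let $W=x-\theta_*$, where $x$ has mass function $\mu(x)\propto g(x)\pi(x;\theta_*)$. Let $W_0$ be a centered Poisson variable with variance $(1-q)\theta_*=o(\lambda)$. Since $f_0(\theta_*e^t)/f_0(\theta_*)=e^{-y(e^t-1-t)}$, we have, for $|t|\le a\epsilon$,
$$Ee^{tW}=\frac{f(\theta_*e^t)}{f(\theta_*)}\,e^{\theta_*(e^t-1-t)}=\{1+O(e^{-c_0L/3})\}\,Ee^{tW_0}.\tag{6}$$
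Moreover, $Ee^{B\epsilon|W_0|}=e^{o(L)}$ for every fixed $B>0$.

Let $D=\lceil\rho L\rceil$ for a small constant $\rho\le1/20$. Put $h=a\epsilon/D$ and $\phi(w)=\{2\sinh(hw/2)\}^{2D}$. The binomial expansion writes $\phi$ as a combination of functions $e^{tw}$ with $|t|\le a\epsilon$, whose coefficients have absolute sum $4^D$. By (6),
$$|E\phi(W)-E\phi(W_0)|\le4^De^{-c_0L/3+o(L)}.\tag{7}$$
With $B=2e^5$, we have
$$\phi(w)\le(hw)^{2D}e^{a\epsilon|w|}\le a^{2D}e^{-10D}e^{(B+a)\epsilon|w|}.$$
Hence
$$E\phi(W_0)\le a^{2D}e^{-10D+o(L)}.\tag{8}$$

On the other hand, (6) and Markov's inequality give $\Pr(|W|\le D/\epsilon)\ge1/2$ for large $n$. For $x+1\le\theta_*+4D/\epsilon$ we have
$$\frac{\mu(x+1)}{\mu(x)}\ge\frac{e^{-2\epsilon}\theta_*}{x+1}\ge e^{-3\epsilon}.$$
Shifting by $\lceil2D/\epsilon\rceil\le3D/\epsilon$ shows that $\Pr(W\ge D/\epsilon)\ge e^{-9D}/2$. Since $\phi(w)\ge(hw)^{2D}$, it follows that $E\phi(W)\ge a^{2D}e^{-9D}/2$. This contradicts (7) and (8) when $\rho$ is small enough in terms of $a$ and $c_0$. ∎

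Under $\mathbb G$, the $\theta_k$ are independent given $y$, with densities of the form $f_0$. Under $\mathbb F$, the density of $\theta_k$ given $y,\theta_1,\dots,\theta_{k-1}$ has the form $f$, because averaging $g_y$ over the other coordinates preserves its ratio bound.

Since $L=O(\log K)$, Lemma 2 gives, for each central cell,
$$\int\sqrt{ff_0}\le1-\|f-f_0\|_1^2/8\le1-K^{-o(1)}.$$
With $\mathbb G$-probability tending to one, at least $J/4$ cells are central. For such $y$, integrate out $\theta_J,\dots,\theta_1$ in turn. For the remaining $y$, use Cauchy–Schwarz. This bounds the Hellinger affinity of $\mathbb F$ and $\mathbb G$ by
$$(1-K^{-o(1)})^{J/4}+o(1)\to0.$$
Thus $\mathrm{TV}(\mathbb F,\mathbb G)\to1$. ∎

### S.4 Proof of Theorem 3

**Upper bound.** We may assume that $\tau$ has a finite limit. Fix any sequence $P\in\mathcal P_b$, and put
$$\lambda_k=nP_k,\qquad w_k=\sigma^2/\lambda_k\le\tau/\sqrt K.$$
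Assume that $\sum_kw_k^2\to v$, so that $v\le\lim\tau^2$. Write $Z'=X+\zeta$. The $\zeta_k$ are independent, with mean $-\beta$ and variance $\sigma^2+\beta$. By Chebyshev's inequality, $s=-\sum_kζ_k$ lies in $[0,2K\beta]$ with probability tending to one.

*Step 1: the added records.* Condition on $\zeta$, with $s$ in this range. We use a shuffling argument, as in sample amplification (Axelrod et al., 2020). Place the $s$ uniform records at random among $n+s$ positions. The likelihood ratio relative to $P^{\otimes(n+s)}$ has second moment
$$E\Big(\sum_k\frac1{K^2P_k}\Big)^H\le E(Kb)^{-H},$$
where $H$ is the overlap of two independent random $s$-subsets.

A convex function has no larger mean under a hypergeometric law than under the corresponding binomial law (Hoeffding, 1963). The second moment is therefore at most
$$\exp\{s^2/(K\lambda)\}\le\exp(4\tau K^{-1/2}\log^2K)\to1.$$
Thus the result of step 2 of Algorithm 2 is within $o(1)$ in total variation of $\tilde Y=X^{(n+s)}+\zeta$, where $X^{(n+s)}\sim\mathrm{Mult}(n+s,P)$ given $\zeta$. We define $\tilde Y$ arbitrarily if $n+s<0$. Replacing invalid tables cannot increase the distance from $X$.

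*Step 2: a product lower bound.* Define
$$\Lambda_k(x)=\frac{E[\pi(x-\zeta_k;\lambda_k);\,|\zeta_k|\le\sigma\log^2K]}{\pi(x;\lambda_k)}.$$
For $|x|=N$ we have $\Pr(X^{(N)}=x)=\prod_k\pi(x_k;\lambda_k)/\pi(N;n)$, and $\pi(N;n)\le\pi(n;n)$. So every table $y$ with total $n$ satisfies
$$\Pr(\tilde Y=y)\ge\Pr(X=y)\prod_k\Lambda_k(y_k).$$
Consequently,
$$\mathrm{TV}(\tilde Y,X)\le E\Big(1-\prod_k\Lambda_k(X_k)\Big)_+.\tag{9}$$

*Step 3: expansion.* Let $\tilde O$ hide powers of $\log K$, and note that $1\le\sigma\le CK^{-1/4}\sqrt{\lambda_k}$. Put $u=(x-\lambda_k)/\sqrt{\lambda_k}$. For $|u|\le\log K$ and $|j|\le\sigma\log^2K$, expanding the successive Poisson ratios gives
$$\log\frac{\pi(x-j;\lambda_k)}{\pi(x;\lambda_k)}=\frac{ju}{\sqrt{\lambda_k}}-\frac{j(j-1)+ju^2}{2\lambda_k}+\tilde O(K^{-3/4}).$$
The ratio itself is therefore
$$1+\frac{ju}{\sqrt{\lambda_k}}+\frac{j(j-1)(u^2-1)}{2\lambda_k}+\tilde O(K^{-3/4}).$$
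The truncation of $\zeta_k$ removes probability $O(e^{-c\log^2K})$. Averaging over $j=\zeta_k$, and using $\beta=\tilde O(\sigma K^{-1/2})$, yields
$$\Lambda_k(x)=1+\tfrac12w_k(u^2-1)+\rho_k(x),\qquad\rho_k(x)=\tilde O(K^{-3/4}).$$
Set $\rho_k(x)=0$ when $|u|>\log K$.

Under Poisson($\lambda_k$), the expectations of $\Lambda_k$, $1$ and $u^2$ over $\{|u|\le\log K\}$ are each $1+O(K^{-2})$, by the Poisson and geometric tail bounds. So $\rho_k$ has Poisson mean $O(K^{-2})$. For independent Poisson counts and any set $A$ of cells, Chebyshev's inequality now gives
$$\sum_{k\in A}\rho_k=o_P(1),\qquad\sum_{k\in A}w_k^2\{(U_k^2-1)^2-2\}=o_P(1).\tag{10}$$

If $A$ has mass $P_A\le1/2$, its multinomial counts have density $\pi(n-j;n(1-P_A))/\pi(n;n)\le C$ relative to the Poisson counts, where $j$ is their total. The cells can be split into two such sets and one single cell. Hence (10) holds for the whole multinomial table.

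Also $\max_k|U_k|\le\log K$ with probability tending to one. Expanding the logarithm and applying Lemma 1,
$$\sum_k\log\Lambda_k(X_k)=\frac12\sum_kw_k(U_k^2-1)-\frac v4+o_P(1)\ \to\ N(-v/4,\,v/2)$$
in distribution. The right side of (9) thus tends to $2\Phi(\sqrt{v/8})-1$, which proves the upper bound.

**Lower bound.** Definition 2.1 constrains only moves between two cells. The next lemma recovers the geometric variance from such a constraint.

**Lemma 3.** *Let $\eta>0$, and let $\nu$ be a probability mass function on $\mathbb Z$ with $\nu(r)\nu(s)\le e^{2\eta}\nu(r+1)\nu(s-1)$ for all $r,s$. Then $\sum_rr^2\nu(r)\ge\sigma^2(\eta)$.*

*Proof.* Taking $r=s$ shows that $\nu$ is positive everywhere. Let
$$\alpha_1=\inf_r\frac{\nu(r+1)}{\nu(r)},\qquad\alpha_2=\inf_s\frac{\nu(s-1)}{\nu(s)}.$$
Both are less than one, and $\alpha_1\alpha_2\ge e^{-2\eta}$. Take independent $G_1,G_2$ with $\Pr(G_i=j)=(1-\alpha_i)\alpha_i^j$ for $j\ge0$. Denote their means by $m_i$ and their variances by $v_i=m_i(1+m_i)$. Let $r_0$ be an integer nearest to $m_2-m_1$.

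The ratio of $\nu$ to the law of $r_0+G_1-G_2$ is nondecreasing as one moves away from $r_0$ in either direction. Thus $\nu$ is a mixture of that law, the laws of $j+G_1$ for $j>r_0$, and the laws of $j-G_2$ for $j<r_0$.

Each component has second moment at least $v_1+v_2$. For the first this is its variance. For the others it follows from $j+m_1\ge m_2+1/2$ and $m_2-j\ge m_1+1/2$, respectively. Finally, $v_i=\sigma^2(-\log\alpha_i)/2$, and $\sigma^2(\cdot)$ is convex and decreasing. So $v_1+v_2\ge\sigma^2(\eta)$. ∎

We may assume that $\tau$ has a limit in $(0,\infty]$. If $\epsilon\lambda=O(\log K)$, then $L=O(\log K)$ and Theorem 2(a) gives $R(n)\to1$. So assume that $\epsilon\lambda/\log K\to\infty$. Fix a mechanism and write $Y=\mathcal M(X)$.

*Step 1: a prior.* Choose $a$ with $\log K\ll a\ll\epsilon\lambda$. Put
$$\omega=(\log K/a)^{1/3},\qquad A=\frac a{(1+\omega)b},\qquad J=K-1,$$
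and draw $P\sim\mathrm{Dirichlet}(a,\dots,a,A-Ja)$. Since $a\omega^2\gg\log K$, gamma and binomial tail bounds show that, with probability tending to one,
$$P\in\mathcal P_b,\qquad P_k\le(1+2\omega)b\quad\text{and}\quad\lambda/2\le X_k\le2\lambda\quad\text{for all }k\le J.\tag{11}$$

*Step 2: the size of the perturbation.* We claim that
$$V:=\sum_{k\le J}(Y_k-X_k)^2\ge(1-o_P(1))K\sigma^2.\tag{12}$$
If $\epsilon$ has a positive limit, call it $\eta$ and set $h=1$. If $\epsilon\to0$, fix a small $\eta>0$ and set $h=\lfloor\eta/\epsilon\rfloor$. In both cases $h\epsilon\to\eta$ and $ha/\lambda\to0$.

Moving one record from cell $j$ to cell $i$, where $i,j\le J$, multiplies the marginal probability of $x$ by
$$\frac{x_i+a}{x_i+1}\cdot\frac{x_j}{x_j-1+a}.$$
For $x$ in the range given in (11), privacy therefore implies
$$\Pr(X=x,Y=y)\le(e^{2\eta}+o(1))\Pr(X=x+he_i-he_j,\,Y=y).\tag{13}$$

Let $\nu$ be the empirical distribution of $u_k=\lfloor(X_k-Y_k)/h\rfloor$ over $k\le J$. Fix $r,s\in\mathbb Z$ and put
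$$D_{rs}=\nu(r)\nu(s)-e^{2\eta}\nu(r+1)\nu(s-1).$$
This quantity is bounded, and the move in (13) changes it by $O(1/J)$. Multiply (13) by $J^{-2}(D_{rs})_+1\{u_i=r,u_j=s\}$, and sum over $x$, $y$ and $i\ne j$. The diagonal terms and the complement of (11) contribute $o(1)$, so
$$E[(D_{rs})_+\nu(r)\nu(s)]\le e^{2\eta}E[(D_{rs})_+\nu(r+1)\nu(s-1)]+o(1).$$
That is, $E(D_{rs})_+^2\to0$.

For any fixed $v<\sigma^2(\eta)$, the mass functions with second moment at most $v$ form a compact set. By Lemma 3, the continuous function $\sum_{r,s}2^{-|r|-|s|}(D_{rs})_+^2$ is positive on this set, and hence bounded away from zero there. Its expectation tends to zero. Therefore
$$\sum_rr^2\nu(r)\ge\sigma^2(\eta)-o_P(1).$$
This proves (12) when $h=1$. When $\epsilon\to0$, it gives $\epsilon\sqrt{V/J}\ge\eta\{\sigma(\eta)-1\}-o_P(1)$. Since $\eta\sigma(\eta)\to\sqrt2$ as $\eta\to0$, (12) follows in this case too.

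*Step 3: a statistic that detects the perturbation.* Put $d_k=AP_k-a$ and $\theta_k=nP_k+d_k$, and define
$$H(y)=\frac1{\lambda\sqrt K}\sum_{k\le J}\{(y_k-\theta_k)^2-nP_k-d_k^2\}.$$
With $U_k$ as in Lemma 1,
$$H(X)=\sum_{k\le J}\frac{nP_k}{\lambda\sqrt K}(U_k^2-1)-\frac2{\lambda\sqrt K}\sum_{k\le J}d_k(X_k-nP_k).$$
Since $Ed_k^2\le a$, the last term has mean zero and variance $O_P(a/\lambda)=o_P(1)$, given $P$. Lemma 1 and (11) then show that $H(X)\to N(0,2)$ in distribution.

The centering was chosen so that $E(\theta_k\mid X)=X_k$. Also, $Y$ and $P$ are independent given $X$. By the Dirichlet covariance formula, the sum $\sum_{k\le J}(Y_k-X_k)(X_k-\theta_k)$ has, given $(X,Y)$, mean zero and variance at most
$$\sum_{k\le J}(Y_k-X_k)^2(X_k+a).$$
With probability tending to one, this is at most $3\lambda V$. By (12), $V/\lambda\to\infty$ in probability, so the sum is $o_P(V)$. Consequently,
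$$H(Y)-H(X)=\frac{V(1+o_P(1))}{\lambda\sqrt K}\ge(1-o_P(1))\tau .$$
It follows that
$$\Pr\{H(Y)>\tau/2\}-\Pr\{H(X)>\tau/2\}\ge2\Phi(\tau/\sqrt8)-1-o(1).$$
For each $P$, the function $H$ depends only on the table. The left side is therefore at most the worst-case error of $\mathcal M$ plus $\Pr(P\notin\mathcal P_b)=o(1)$. ∎
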